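# What Each Round of Adaptation Buys in Amortized Network Intervention: Tight Rollout Bounds for Contractive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Network Intervention (Song, Ren and Li, 2024) steers a networked point process by deleting edges. A policy is trained across many networks and then adapted to a new one through a few rounds of mean-field rollouts. We determine how good such a method can be in the worst case when it accesses the new dynamics only through rollouts. Suppose that the influence matrix is substochastic with in-degree at most $\Delta\ge2$, the messages are bounded $L$-contractions, and the intensities are bounded and Lipschitz. For fixed $\Delta$ and $L$, with $N$ nodes, horizon $H$ and $M\ge(NH)^2$ rollouts in $r$ rounds, the minimax regret in mean-field cost per node and step is

$$\Theta\big((\log M)^{-\beta_r}\big),\qquad \beta_r=\Big(\alpha+\frac12\Big)\big(1-(1+2\alpha)^{-r}\big),\qquad \alpha=\frac{\log(1/L)}{\log\Delta}.$$

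The constants are uniform in $r$, and the latent dimension is unrestricted. Every round strictly improves the exponent, and all rounds after the first together add exactly $1/2$. The lower bound allows randomization, gradients, fractional interventions and unlimited meta-training, and it holds on tasks where the mean-field estimator is exact. The upper bound counts rollouts and does not bound other computation.

## 1 Introduction

Closing a road or suspending a flight changes how congestion or infection travels through a network. Choosing which links to close is difficult because the number of schedules is exponential and the dynamics vary between regions. Song, Ren and Li (2024) approach this problem with Amortized Network Intervention (ANI). They model event counts by a networked jump ODE, evaluate a policy with one deterministic mean-field solve, and meta-train a policy that adapts to an unseen region in a few gradient steps.

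Their Theorem 1 bounds the error of the mean-field evaluation for contractive dynamics. It does not address the quality of the intervention that is found. We ask how far better optimizers, representations or meta-training could improve that intervention, and how much is lost by adapting for only a few rounds.

Contraction suggests a first answer. A decision made $s$ steps ago has influence $L^s$, so one can enumerate the roughly $\Delta^s$ decisions nearest to each node. This is the neighborhood truncation used in networked reinforcement learning (Qu, Wierman and Li, 2022). In our setting it gives regret $(\log M)^{-\alpha}$, and $\alpha$ is small when the degree is large or the contraction is weak. We show that this rate is optimal for one round and suboptimal for two or more.

Our contributions, all under Assumption 1 and in the rollout model of Section 2, are the following.

- We find the minimax regret for every number of rounds, up to constants depending only on $\Delta$ and $L$ (Theorem 1). The lower bound holds for a task distribution known to the planner, so meta-training cannot remove it.
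- We bound the metric entropy of the states that interventions can produce at a node, independently of the latent dimension (Lemma 1). This leads to an optimal planner.
- We show that adaptation improves the rate only through access to the latent dynamics. A planner that sees only intensities and cost gradients stays at the one-round rate (Theorem 2).
- Without a degree bound, we show that no fixed number of rounds gives vanishing regret, while unlimited rounds give $\Theta((\log M)^{-1/2})$ (Theorem 3).

Lower bounds that reveal one layer of an instance per round go back to Nemirovski (1994). Exponents that converge geometrically in the number of rounds are familiar from batched bandits (Perchet et al., 2016). Appendix A discusses these connections.

## 2 Preliminaries

**Environment.** A task has $N$ nodes, a horizon $H$, an influence matrix $W=[w_{nm}]$, and latent states $h_n^i\in\mathbb R^D$. A *plan* is an array $p\in[0,1]^{H\times N\times N}$, where $p^i_{nm}$ is the fraction of the edge $m\to n$ deleted at time $i$. The states and the cost are

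$$h_n^{i+1}=\sum_m w_{nm}(1-p^i_{nm})\,\phi_m^i(h_m^i)\quad(0\le i<H),\qquad \hat J(p)=\sum_{i=1}^H\sum_{n=1}^N g_n^i(h_n^i).\tag{1}$$

We call $\phi_m^i(h_m^i)$ a *message* and $g_n^i(h_n^i)$ an *intensity*.

The mean-field system of Song et al. has this form. Let $h_n^i$ be the state just after a jump and let $\Psi$ be the ODE flow to the next jump. If $\lambda_n$ is their intensity map and $\phi$ is their jump map, take $g_n^i(h)=\lambda_n(\Psi h)$ and $\phi_n^i(h)=\phi(\Psi h,\lambda_n(\Psi h))$.

**Assumption 1.** For an integer $\Delta\ge2$ and a number $L\in(0,1)$, with Euclidean norms throughout:

1. $W$ is nonnegative, and each row has sum at most 1.
2. Each row of $W$ has at most $\Delta$ nonzero entries.
3. Each $\phi_n^i$ is $L$-Lipschitz with $\|\phi_n^i\|\le1$, and $\|h_n^0\|\le1$.
4. Each $g_n^i$ is 1-Lipschitz with values in $[0,1]$.

All states then lie in the unit ball. Contraction is imposed on the composite map and through row sums, whereas Song et al. state a spectral radius condition. Our hard tasks satisfy both (Appendix F).

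**Actions and regret.** A task specifies a nonempty set $\mathcal A$ of feasible plans. The main example is $\mathcal A_K$, the binary plans that delete at most $K$ edges per step. The regret of $p\in\mathcal A$ is

$$\frac1{NH}\Big(\hat J(p)-\inf_{p'\in\mathcal A}\hat J(p')\Big).$$

**Rollouts.** A rollout runs (1) once from $h^0$ under a *controller*, which chooses $p^i$ from everything seen so far in that rollout. It may use fractional and infeasible actions. At time $i$ the rollout reveals every state $h_n^i$, together with the germs of $\phi_n^i$ and $g_n^i$ there. Two maps have the same germ at a point if they agree on some neighborhood of it. A rollout therefore supplies all values and derivatives needed for backpropagation.

**Planners.** A planner knows everything about the task except the maps $\phi_n^i$ and $g_n^i$, and it may be randomized. It makes at most $M$ rollouts in at most $r$ *rounds*. The controllers of a round are chosen together, using the results of earlier rounds. One gradient step on a batch of rollouts is one round. Finally, the planner returns a controller that always produces a feasible plan, and it incurs the regret of that plan.

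Let $\mathcal R_r(M)$ be the infimum over planners of the worst-case expected regret on tasks that satisfy Assumption 1 and $NH\le\sqrt M$. The latent dimension is arbitrary, and $r=\infty$ means that rounds are unlimited. We write

$$\alpha=\frac{\log(1/L)}{\log\Delta},\qquad \theta=\alpha+\frac12,\qquad q=\frac1{2\theta}=1-\frac\alpha\theta,\qquad \beta_r=\alpha\sum_{j=0}^{r-1}q^j=\theta(1-q^r).$$

Thus $\beta_0=0$, $\beta_1=\alpha$ and $\beta_\infty=\theta$. The letters $c,C$ denote positive constants depending only on $\Delta$ and $L$. Those without subscripts may change from line to line.

## 3 Model-Based Planning with Few Rounds

### 3.1 Minimax Regret: One Exponent per Round

**Theorem 1 (Value of Adaptation).** *Fix $\Delta\ge2$ and $L\in(0,1)$. For all $M\ge M_0(\Delta,L)$ and all $r\in\{1,2,\dots,\infty\}$,*

$$c\,(\log M)^{-\beta_r}\le\mathcal R_r(M)\le C\,(\log M)^{-\beta_r}.$$

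*Moreover:*

1. *The upper bound is attained by a deterministic planner that runs only feasible open-loop plans and reads only states and intensities.*
2. *The lower bound holds on average over an explicit task distribution, which depends on $M$ and $r$ and is known to the planner. These tasks share one acyclic network. They have $\mathcal A=\mathcal A_N$, $D=O(\log M)$, and $N$ and $H$ polylogarithmic in $M$.*

A planner that knows the distribution can simulate any number of independent training tasks. Part 2 therefore covers unlimited meta-training followed by $r$ rounds of adaptation. The hard tasks are jump ODEs whose mean-field cost equals their expected event count (Appendix F), so a more accurate estimator would not help either.

The theorem gives $\mathcal R_r(M)/\mathcal R_\infty(M)=\Theta(\exp(\theta q^r\log\log M))$. Matching full adaptivity within a constant factor is therefore possible exactly when

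$$r\ge\frac{\log\log\log M}{\log(1+2\alpha)}-O(1).$$

**Theorem 2 (Planning from Intensities Alone).** *In the setting of Theorem 1, suppose that a rollout reveals only the intensities and, at its end, the derivatives of $\hat J$ at the executed plan. Then the minimax regret is $\Theta((\log M)^{-\alpha})$ for every $r\in\{1,2,\dots,\infty\}$.*

**Theorem 3 (Dense Networks).** *Define $\mathcal R_r^{\rm dense}(M)$ like $\mathcal R_r(M)$, but without item 2 of Assumption 1. With constants depending only on $L$, for all $M\ge M_0(L)$ and all finite $r\ge1$,*

$$\mathcal R_r^{\rm dense}(M)\ge c^{\,r},\qquad \frac{c}{\sqrt{\log M}}\le\mathcal R_\infty^{\rm dense}(M)\le\frac{C}{\sqrt{\log M}}.$$

Appendices C–E contain the proofs.

### 3.2 Optimal Planner: Refine, Roll Out, Merge

The planner relies on the fact that many different plans lead to nearly the same latent state. A set is *$\varepsilon$-separated* if its pairwise distances are at least $\varepsilon$.

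**Lemma 1 (Entropy of Reachable States).** *Under Assumption 1, for every $n$, $i$ and $\varepsilon\in(0,2]$, any $\varepsilon$-separated subset of $\{h_n^i(p):p\text{ a plan}\}$ has at most $\exp(C_0\varepsilon^{-1/\theta})$ points.*

Since $\theta>1/2$, the exponent $1/\theta$ is always below 2. Enumerating nearby decisions instead has exponent $1/\alpha$, which can be arbitrarily large. However, the planner does not know in advance which plans lead to similar states. It learns this at a coarse scale and then uses the result to explore a finer scale.

**Local grids.** Fix $(n,i)$. Put $V_0=\{n\}$, and let $V_{j+1}$ be the set of in-neighbors of $V_j$, so that $|V_j|\le\Delta^j$. For $j<i$, the *lag-$j$ coordinates* of a plan are the entries $p^{i-1-j}_{um}$ with $u\in V_j$ and $w_{um}>0$. There are at most $\Delta^{j+1}$ of them.

For an integer $s\ge0$ and $\varepsilon\in(0,2]$, put $\ell_j=\varepsilon L^{2(s-j)}$. The partition $\mathcal G_n^i(s,\varepsilon)$ of the set of plans cuts the range of each lag-$j$ coordinate, for $j<\min(s,i)$, into $\lceil1/\ell_j\rceil$ equal intervals. Other coordinates are not cut.

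> **Algorithm 1 (Refine, Roll Out, Merge).** The constant $C_1$ is given by Lemma 2 in Appendix C.
>
> Set $k=\frac14\log M$, $\varepsilon=2$ and $r^*=\lceil\log\log\log M/\log(1/q)\rceil$. Let each $\mathcal P_n^i$ be the trivial partition of $\mathcal A$. Repeat the following $\min(r,r^*)$ times.
>
> 1. Let $s$ be the largest integer, possibly negative, with $C_1\Delta^s\varepsilon^{-1/\theta}\le k$. Put $\delta=\varepsilon L^s/(1-L)$. If $4\delta\ge\varepsilon$, skip steps 2–4.
> 2. *Refine.* For each $(n,i)$, let $\mathcal Q_n^i$ be the common refinement on $\mathcal A$ of $\mathcal G_n^i(s,\varepsilon)$ and, if $i>s$, the partitions $\mathcal P_u^{i-s}$ for $u\in V_s$.
> 3. *Roll out.* In a single round, run one representative plan from every nonempty cell of every $\mathcal Q_n^i$.
> 4. *Merge.* For each $(n,i)$, choose a maximal $\delta$-separated subset of the states $h_n^i$ of its representatives. Assign each cell to a chosen state within $\delta$ of its representative's state. Form $\mathcal P_n^i$ by merging cells with the same assignment. Set $\varepsilon=4\delta$.
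>
> Predict the intensity at $(n,i)$ under $p$ by the observed intensity of the representative of $p$ in the last $\mathcal Q_n^i$. Return a feasible plan of least predicted cost. If no round was run, return any feasible plan.

Each iteration reduces $\varepsilon$ to at most $Ck^{-\alpha}\varepsilon^q$. This recursion produces the exponents $\beta_r$.

## 4 Limiting Amortization: Nested Passwords

We now construct tasks that force the same recursion on every planner. They consist of stages. Each stage contains many gates, and each gate responds to a secret pattern of edge deletions, its *password*. The planner may be able to learn all passwords of a stage in one round. To reach the next stage, however, it must enter half of them simultaneously, which takes another round.

**Parameters.** In this construction, put $k=64\log M$ and $\eta_0=\Delta^{-5\theta}/8$. For $j=1,2,\dots$, let

- $d_j$ be the largest power of $\Delta$ with $d_j^{-\theta}\ge8\eta_{j-1}$;
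- $b_j$ be the smallest of $\Delta,\Delta^2,\dots$ with $b_jd_j\ge k$;
- $\eta_j=L\,b_j^{-\alpha}\eta_{j-1}/8$.

Stop at the first index $S$ with $S=r$ or $d_S\ge k$. This index exists because $\eta_j\to0$. Every $d_j$ is at least $\Delta^5\ge32$.

The latent space has an orthonormal basis $e_0,e_1,\dots,e_{d_S}$. Write a state as $xe_0+v$ with $v\perp e_0$. All initial states are zero.

**Sources, relays and trees.** A *source* has no incoming edge and sends a constant message. A *relay* sends $L$ times the projection of its state onto the unit ball. A *tree* is a complete $\Delta$-ary tree directed toward its root, with weights $1/\Delta$ and with relays strictly between the leaves and the root. If it has depth $t$ and nothing is deleted, the root's state at time $i+t$ is $L^{t-1}$ times the average leaf message at time $i$. Note that $L^t=(\Delta^t)^{-\alpha}$.

**Encoders.** An *encoder* of size $d$ is a tree whose leaves are sources sending $e_1,\dots,e_d$ and whose root is a relay. Keeping exactly the leaf edges indicated by $z\in\{0,1\}^d$ makes the root send

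$$y_z=d^{-1-\alpha}z$$

after $\log_\Delta d$ steps.

Fix a maximal code $\mathcal C_d\subset\{0,1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. The Gilbert–Varshamov argument then gives

$$|\mathcal C_d|\ge e^{d/8},\qquad \|y_z-y_{z'}\|\ge d^{-\theta}/2\quad\text{for distinct }z,z'\in\mathcal C_d.\tag{2}$$

In particular, the exponent in Lemma 1 cannot be improved.

**Gates.** *Key 0* is a source sending $\eta_0e_0$. Stage $j\in\{1,\dots,S\}$ has $b_j$ *gates*. Each gate has two incoming edges of weight $1/2$, one from key $j-1$ and one from its own encoder of size $d_j$. For each gate and each time $i<H$, draw an independent uniform password $z\in\mathcal C_{d_j}$. The gate's map at that time is

$$\phi(xe_0+v)=L\Big[\min\Big\{x-\frac{\eta_{j-1}}4,\ \frac{\eta_{j-1}}4-\Big\|v-\frac{y_z}2\Big\|\Big\}\Big]_+e_0.\tag{3}$$

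**Keys.** *Key $j$* is the root of a tree whose leaves are the gates of stage $j$. With $\sigma_j=b_j^{-\alpha}\eta_{j-1}/4$, its map is

$$\phi(xe_0+v)=L\min\big\{[x-\sigma_j/2]_+,\ \sigma_j/2\big\}\,e_0.\tag{4}$$

Its largest possible message is $\eta_je_0$.

**Readouts.** Double the number of nodes by adding *readouts*. Each has one incoming edge, of weight 1, from key $S$, and sends zero. With independent uniform signs $\xi^1,\dots,\xi^H$, their intensities are

$$g^i(xe_0+v)=\tfrac12+\xi^i\min\big\{[x-\eta_S/2]_+,\ \eta_S/2\big\}.\tag{5}$$

All other intensities equal $1/2$. Let $T$ be the sum, over stages, of one plus the encoder depth plus the depth of the key's tree. Set $H=2T$ and $\mathcal A=\mathcal A_N$.

Minima and positive parts preserve Lipschitz constants, so Assumption 1 holds. Only the passwords and the signs are unknown to the planner.

## 5 Evaluating the Exponents

By Theorem 1, worst-case regret $\varepsilon$ corresponds to $\log M=\Theta(\varepsilon^{-1/\beta_r})$. Table 1 evaluates this formula. The first few rounds matter most when the contraction is weak.

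**Table 1.** Values of $1/\beta_r$, rounded to two decimals.

| $\Delta$ | $L$ | $r=1$ | $r=2$ | $r=5$ | $r=10$ | $r=\infty$ |
|---|---|---|---|---|---|---|
| 4 | 0.5 | 2.00 | 1.33 | 1.03 | 1.00 | 1.00 |
| 4 | 0.9 | 13.16 | 7.04 | 3.42 | 2.29 | 1.74 |
| 16 | 0.9 | 26.32 | 13.64 | 6.06 | 3.58 | 1.86 |

## 6 Conclusions

For contractive networks of bounded in-degree, we determined the worst-case regret of rollout-based mean-field planning for every number of adaptation rounds. Meta-training, gradients and continuous relaxation cannot improve these rates. Repeated observation of latent states does improve the one-round exponent, by an amount that increases to exactly $1/2$.

## Appendix A. Related Work

**Planning on networks.** Our dynamics, action space and adaptation setting come from Song et al. (2024). Qu et al. (2022) use exponential decay to reach approximate stationary points in stochastic networked systems, at a cost governed by the state-action space of a local neighborhood. The first round of Algorithm 1 applies their truncation idea to (1), and later rounds go beyond it. Alagharu et al. (2026) bound the regret of selection with a learned network model in terms of model error and an assumed search error. Our results quantify search error for the class (1).

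**Limited adaptivity.** Perchet et al. (2016), Gao et al. (2019) and Feng et al. (2022) establish trade-offs between batches and cumulative regret for noisy bandits. Our observations are exact, and only the final plan is charged. Johnson et al. (2024) show that sample-efficient learning with $d$ linear features requires $\Omega(\log\log d)$ batches, even with exact feedback. Our round-by-round indistinguishability argument follows the pattern of Nemirovski (1994) and Balkanski and Singer (2018). The new part is its realization in a contractive network with the optimal loss of signal at each stage.

**Entropy and exploration.** Gaussian comparison is a standard way to control Lipschitz compositions; see Maurer (2016). Lemma 1 combines it with a grid on recent decisions. Pan et al. (2024) study the entropy of classes of fading-memory systems, whereas we need the entropy of the states reachable in one system. The sequential planner for Theorem 3 follows the exploration principle of Kakade et al. (2003).

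## Appendix B. Limitations

The upper bounds concern $\hat J$. For the returned open-loop plan, regret in the true expected count against other open-loop plans can be larger by twice the uniform mean-field error per node and step. We also do not bound the computation needed to select representatives or minimize the predicted cost.

The lower bounds do not cover methods that inspect a neural model's weights directly. The hard tasks have time-dependent maps, latent dimension up to order $\log M$, and large out-degrees. Deleting an edge in them can also increase an intensity. The neural model of Song et al. permits these features, but subclasses such as monotone dynamics may have better rates. For dense networks and finite $r$, we do not determine the exact rate.

## Appendix C. Technical Details of the Upper Bound

For a nonempty bounded set $Y\subset\mathbb R^D$, let $\omega(Y)=\mathbb E\sup_{y\in Y}\langle G,y\rangle$, where $G$ is a standard Gaussian vector. This Gaussian width is nonnegative, monotone, positively homogeneous and additive under Minkowski sums. We use two classical facts (Vershynin, 2018, Chapter 7).

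- **Sudakov–Fernique comparison.** If $\phi$ is $L$-Lipschitz, then $\omega(\phi(Y))\le L\,\omega(Y)$.
- **Sudakov minoration.** An $\varepsilon$-separated subset of $Y$ has at most $\exp(C\omega(Y)^2/\varepsilon^2)$ points, where $C$ is absolute.

**Proposition 1.** *Let $Y$ be a nonempty subset of the unit ball, and let $I\subset[0,1]$ be an interval of length $\ell$. Then $\omega(\{ay:a\in I,\ y\in Y\})\le\omega(Y)+\ell$.*

*Proof.* Put $X=\sup_{y\in Y}\langle G,y\rangle$ and $\bar a=\sup I\le1$. Then $\sup_{a\in I}aX=\bar aX+\ell[-X]_+$. For any $y_0\in Y$ we have $[-X]_+\le|\langle G,y_0\rangle|$, whose mean is at most 1. Take expectations and use $\mathbb EX\ge0$. ∎

**Proposition 2.** *For $s\ge0$ and $\varepsilon\in(0,2]$,*

$$\log|\mathcal G_n^i(s,\varepsilon)|\le C\Delta^s\varepsilon^{-1/\theta},\qquad \sum_{j<s}L^j\ell_j\le\frac{\varepsilon L^{s+1}}{1-L}.$$

*Proof.* Since $\ell_j\le2$, we have $\lceil1/\ell_j\rceil\le3/\ell_j$. Hence

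$$\log|\mathcal G_n^i(s,\varepsilon)|\le\sum_{j<s}\Delta^{j+1}\Big(\log\frac3\varepsilon+2(s-j)\log\frac1L\Big)\le C\Delta^s\log\frac3\varepsilon\le C\Delta^s\varepsilon^{-1/\theta}.$$

The second sum in the statement is the geometric sum $\varepsilon\sum_{j<s}L^{2s-j}$. ∎

**Proof of Lemma 1.** Fix $s\ge0$ and a cell $B$ of $\mathcal G_n^i(s,1)$. Put $\omega_j=\max_{u\in V_j}\omega(h_u^{i-j}(B))$, where an empty maximum is zero. The initial state is fixed, so $\omega_i=0$.

On $B$, each lag-$j$ coordinate ranges over an interval of length at most $\ell_j$, where we set $\ell_j=1$ for $j\ge s$. By (1), the set $h_u^{i-j}(B)$ lies in a weighted Minkowski sum of sets of the form in Proposition 1, with total weight at most 1. Gaussian comparison gives

$$\omega_j\le L\omega_{j+1}+\ell_j\qquad(j<i).$$

By Proposition 2, $\omega_0\le2L^s/(1-L)$. Apply Sudakov minoration in each cell and sum over cells. The logarithm of the size of an $\varepsilon$-separated set of reachable states is at most

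$$C\Delta^s+CL^{2s}\varepsilon^{-2}.$$

Take the least $s\ge0$ with $\Delta^s\ge\varepsilon^{-1/\theta}$. Then $\Delta^s\le C\varepsilon^{-1/\theta}$ and $L^{2s}\varepsilon^{-2}\le\varepsilon^{2\alpha/\theta-2}=\varepsilon^{-1/\theta}$. ∎

Call a family of partitions $(\mathcal P_n^i)$ of $\mathcal A$ an *$\varepsilon$-abstraction* if each has at most $\exp(C_0(\varepsilon/4)^{-1/\theta})$ cells and $h_n^i$ has diameter at most $\varepsilon$ on every cell of $\mathcal P_n^i$. The trivial partitions form a 2-abstraction.

**Lemma 2.** *There is a constant $C_1$ with the following property. Given an $\varepsilon$-abstraction with $\varepsilon\le2$ and an integer $s\ge0$, the partitions in step 2 satisfy $\log|\mathcal Q_n^i|\le C_1\Delta^s\varepsilon^{-1/\theta}$. On each of their cells, $h_n^i$ has diameter at most $\delta=\varepsilon L^s/(1-L)$. If $4\delta<\varepsilon$, step 4 produces a $4\delta$-abstraction.*

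*Proof.* The count follows from Proposition 2 and $|V_s|\le\Delta^s$.

For $p,p'$ in one cell, put $\rho_j=\max_{u\in V_j}\|h_u^{i-j}(p)-h_u^{i-j}(p')\|$. Messages are $L$-Lipschitz and have norm at most 1, so (1) gives

$$\rho_j\le L\rho_{j+1}+\ell_j\qquad(j<\min(s,i)).$$

If $i>s$ then $\rho_s\le\varepsilon$, and otherwise $\rho_i=0$. In both cases,

$$\rho_0\le\varepsilon L^s+\frac{\varepsilon L^{s+1}}{1-L}=\delta.$$

After merging, every state in a cell is within $2\delta$ of the chosen state, so the diameter is at most $4\delta$. By Lemma 1, at most $\exp(C_0\delta^{-1/\theta})$ states are chosen. ∎

**Proof of Theorem 1, upper bound.** An iteration that is not skipped has $s\ge1$. By Lemma 2 it preserves the abstraction property and uses at most $NHe^k\le M^{3/4}$ rollouts. The total is at most $r^*M^{3/4}\le M$ for large $M$.

Let $\varepsilon_t$ be the value of $\varepsilon$ after $t$ iterations. In iteration $t$, maximality of $s$ gives

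$$L^s=\Delta^{-\alpha s}\le(C_1\Delta/k)^\alpha\,\varepsilon_{t-1}^{-\alpha/\theta}.$$

Whether or not the iteration is skipped, it follows that

$$\varepsilon_t=\min(\varepsilon_{t-1},4\delta)\le C_2k^{-\alpha}\varepsilon_{t-1}^{\,q}$$

for some $C_2\ge1$. Iterating gives $\varepsilon_t\le2C_2^{1/(1-q)}k^{-\beta_t}$.

If a round was run, every predicted intensity is within the last executed $\delta$ of the true one, for every feasible plan. The regret is then at most $2\delta$, which is less than the final $\varepsilon$. If no round was run, the regret is at most $1<\varepsilon$. This proves the bound for $r\le r^*$.

Finally, $q^{r^*}\le1/\log\log M$. For $r>r^*$ we therefore have

$$(\log M)^{-\beta_{r^*}}\le e^\theta(\log M)^{-\theta}\le e^\theta(\log M)^{-\beta_r}.\qquad∎$$

## Appendix D. Technical Details of the Lower Bound

We use the construction of Section 4, with $k=64\log M$.

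**Proposition 3.** *We have $\eta_S\ge ck^{-\beta_r}$, $D=O(k)$, $N=O(k\log k)$ and $H=O(\log^2k)$, uniformly in $r$.*

*Proof.* By definition, $d_j>(8\eta_{j-1})^{-1/\theta}/\Delta$. If $d_j<k$, then $b_j\le\Delta k/d_j$, and so

$$\eta_j\ge\frac L8\Big(\frac{d_j}{\Delta k}\Big)^\alpha\eta_{j-1}\ge c_1k^{-\alpha}\eta_{j-1}^{\,q}$$

for some $c_1\le1$. Hence $\eta_j\ge c_1^{1/(1-q)}\eta_0k^{-\beta_j}$ for all $j<S$, and also for $j=S$ if $d_S<k$. If instead $d_S\ge k$, then $b_S=\Delta$ and $\eta_S=L^2\eta_{S-1}/8$. Since $S\le r$, both cases give $\eta_S\ge ck^{-\beta_r}$.

It follows that $ck^{-\theta}\le\eta_j\le8^{-j}$ for all $j\le S$. Thus $S=O(\log k)$, $d_j=O(k)$ and $b_jd_j=O(k)$. Each stage has $O(k)$ nodes and contributes $O(\log k)$ to $T$. ∎

In particular, $NH\le\sqrt M$ for large $M$.

**Proposition 4.** *For every choice of passwords,*

$$\mathbb E_\xi\min_{p\in\mathcal A}\frac{\hat J(p)}{NH}\le\frac12-\frac{\eta_S}{16}.$$

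*Proof.* At each time, let every encoder enter the password that its gate will have when the signal arrives. Delete the readout edges at time $i-1$ whenever $\xi^i=+1$, and delete nothing else. This uses at most one edge per encoder leaf and one per readout, so the plan is feasible.

Once key $j-1$ sends $\eta_{j-1}e_0$ and the encoder signals have arrived, every gate of stage $j$ has $x=\eta_{j-1}/2$ and $v=y_z/2$. By (3) it sends $L\eta_{j-1}e_0/4$. Key $j$ subsequently has $x=\sigma_j$ and sends $\eta_je_0$. By induction, key $S$ sends $\eta_Se_0$ from time $T$ onward.

No intensity exceeds $1/2$. At each time $i>T$ with $\xi^i=-1$, the $N/2$ readouts have intensity $1/2-\eta_S/2$. The expected number of such times is $H/4$. ∎

A gate of stage $j$ is *hit* at time $i$ if $\|v-y_z/2\|\le\eta_{j-1}/4$, where $z$ is its password at that time. A rollout *opens* stage $j$ if at some time at least half of the gates of that stage are hit.

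**Proposition 5.** *Suppose that the components $v$ of the gate states of stage $j$ at time $i$ are jointly independent of that stage's passwords at time $i$. Then each gate is hit at time $i$ with probability at most $e^{-d_j/8}$, and at least half are hit with probability at most $M^{-2}$.*

*Proof.* By (2), the points $y_z/2$ are at distance at least $d_j^{-\theta}/4\ge2\eta_{j-1}$ from each other. A given $v$ is therefore a hit for at most one password. Conditionally on the components $v$, the gates are hit independently, each with probability at most $e^{-d_j/8}$. A union bound over subsets of gates, together with $d_j\ge32$, bounds the second probability by

$$2^{b_j}e^{-b_jd_j/16}\le e^{-b_jd_j/32}\le e^{-k/32}=M^{-2}.\qquad∎$$

For $0\le j\le S$, define the *truncated task* $\mathcal T_j$ by replacing the gate maps of all stages after $j$ by zero and all intensities by $1/2$. It depends only on the passwords of stages $1,\dots,j$.

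**Lemma 3.** *A controller receives the same observations on the true task as on the truncated task in each of the following cases:*

1. *It is run on $\mathcal T_j$ with $j\ge1$ and does not open stage $j$.*
2. *It is run on $\mathcal T_{S-1}$ and hits no gate of stage $S$.*

*Proof.* It suffices to show that the true and truncated maps have the same germs along the truncated trajectory. Induction on time then shows that states, observations and actions coincide.

In case 1, each gate of stage $j$ sends a multiple of $e_0$ with coefficient in $[0,L\eta_{j-1}/4]$, and it sends zero unless it is hit. Deletions can only reduce the contribution of these messages. Key $j$ therefore always has $x<\sigma_j/2$ and sends zero. Later keys also send zero, because their gates do. All later gates and all readouts thus have $x=0$. Near such a state, (3) is identically zero and (5) is identically $1/2$.

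In case 2, the map (3) vanishes near any state that is not a hit. Key $S$ sends zero, so the readouts again have $x=0$. ∎

**Proof of Theorem 1, lower bound.** Fix the planner's random seed, including any randomness of its controllers. We may assume that it respects the limits $M$ and $r$ on every sequence of answers, by stopping it otherwise. We define an *ideal run* and an event $E$ in two cases.

*Case A: $d_S<k$, so that $S=r$.* Answer the rollouts of round $j$ using $\mathcal T_j$. Let $E$ be the event that, for every $j$, no rollout of round $j$ opens stage $j$.

The controllers of round $j$, and their number $M_j$, depend only on passwords of earlier stages. Condition on those passwords. Within one rollout, the states at time $i$ depend only on stage-$j$ passwords from times before $i$. Proposition 5 therefore applies at every time, and

$$\Pr(E^c)\le\sum_j\mathbb E[M_j]\,HM^{-2}\le H/M.$$

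*Case B: $d_S\ge k$.* Answer all rollouts using $\mathcal T_{S-1}$. Let $E$ be the event that no gate of stage $S$ is ever hit. The entire ideal run is independent of that stage's passwords, however many rounds it uses. Hence

$$\Pr(E^c)\le MHb_Se^{-k/8}=H\Delta M^{-7}.$$

In both cases $\Pr(E)\ge1/2$ for large $M$. On $E$, Lemma 3 shows, round by round, that the real run equals the ideal run for every value of the signs $\xi$. Both $E$ and the ideal output depend only on the passwords.

Condition on passwords in $E$, and run the returned controller on the true task. The states at time $i$ depend only on $\xi^1,\dots,\xi^{i-1}$. By (5), every intensity has expectation exactly $1/2$. By Proposition 4, the conditional expected regret is at least $\eta_S/16$.

Regret is nonnegative outside $E$. The expected regret is therefore at least $\eta_S/32\ge c(\log M)^{-\beta_r}$, by Proposition 3. Averaging over the seed completes the proof. ∎

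**Proof of Theorem 2.** With $r=1$, the output of Algorithm 1 uses only intensities. This gives the upper bound.

For the lower bound, use the construction for $r=1$, which has one stage. In the ideal run, answer every intensity by $1/2$ and every derivative by zero. The executed plans are then independent of all passwords, for any number of rounds. These plans determine the components $v$ at the gates. By Proposition 5, the probability that any of them opens the stage is at most $H/M$.

If a plan does not open the stage, every readout always has $x=0$. All intensities are then $1/2$, and $\hat J$ is constant near that plan by continuity of the states and (5). The real and ideal runs thus agree with probability at least $1/2$. The argument with the signs gives regret at least $\eta_1/32\ge c(\log M)^{-\alpha}$. ∎

## Appendix E. Technical Details for Dense Networks

**Proof of Theorem 3.** *Lower bounds.* In Section 4, replace every tree by a tree of depth one, with equal weights summing to 1. Then

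$$y_z=Lz/d_j,\qquad \sigma_j=L\eta_{j-1}/4,\qquad \eta_j=L^2\eta_{j-1}/8.$$

The proofs of Propositions 4 and 5 and Lemma 3 apply whenever $d_j\ge32$, $b_jd_j\ge k$ and $Ld_j^{-1/2}\ge8\eta_{j-1}$.

First take one stage with $d_1=\lceil k\rceil$, $b_1=1$ and $\eta_0=Ld_1^{-1/2}/8$. Case B gives regret at least $ck^{-1/2}$ for any number of rounds. For $r>\log k$, this is at least $ce^{-r/2}$.

For $r\le\log k$, take $r$ stages with $d_j=32$, $b_j=\lceil k\rceil$ and $\eta_0=L/48$. Case A gives regret at least $\eta_0(L^2/8)^r/32$. Both constructions have $NH\le\sqrt M$ for large $M$. Decreasing $c$ gives the bound $c^r$ for all $r\ge1$.

*Upper bound.* The proof of Lemma 1 with $s=0$ uses no degree bound. It shows that a $\delta$-separated set of reachable states at $(n,i)$ has at most $\exp(C_3\delta^{-2})$ points, with $C_3$ depending only on $L$. Choose $\delta$ so that $C_3\delta^{-2}=\frac14\log M$.

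Begin with any feasible rollout. After each rollout, choose a *model*: any maps that satisfy items 3 and 4 of Assumption 1 and agree with all observed values. One exists because the true maps qualify. Call a trajectory *$t$-covered* if its state at every $(n,i)$ is within $t$ of a state previously observed at $(n,i)$.

Suppose that either the true or the model trajectory of a plan is $t$-covered. At the states of that trajectory, the two message maps differ by at most $2Lt$ and the two intensity maps by at most $2t$. The largest distance $\rho_i$ between corresponding states at time $i$ therefore satisfies $\rho_{i+1}\le L\rho_i+2Lt$. Hence

$$\rho_i\le\frac{2Lt}{1-L},\qquad\text{and corresponding intensities differ by at most }\frac{2t}{1-L}.\tag{6}$$

Put $t^*=\delta(1+L)/(1-L)$. While some feasible plan has a model trajectory that is not $t^*$-covered, run that plan. Its true trajectory cannot be $\delta$-covered, since (6) would then make the model trajectory $t^*$-covered. Each such rollout thus adds, at some $(n,i)$, a state farther than $\delta$ from all earlier ones. The process stops within $1+NHM^{1/4}\le M$ rollouts.

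At that point, (6) with $t=t^*$ shows that the model predicts every intensity within $C\delta$, for every feasible plan. Return a plan whose model cost is within $NH\delta$ of the infimum. Its regret is at most $C\delta\le C/\sqrt{\log M}$. ∎

## Appendix F. Realizing the Hard Tasks with Shared Maps

Song et al. share the jump map across nodes, and their implementation gives the time-dependent drift a node-specific bias. The hard tasks can be written in this form.

Use unit intervals between jumps, put $R=2+2/L$, and give node $n$ the drift $R(n+N\tau)e_0$ at time $\tau$. The flow over $[i,i+1]$ is translation by

$$a_n^i=R\big(n+N(i+\tfrac12)\big)e_0.$$

The unit balls around these points are at distance at least $2/L$ from each other. On their union, define

$$\phi(a_n^i+h)=\phi_n^i(h),\qquad \lambda(a_n^i+h)=g_n^i(h).$$

Values of $\phi$ differ by at most 2, so $\phi$ is $L$-Lipschitz on the union. Likewise, $\lambda$ is 1-Lipschitz. Kirszbraun's theorem extends a Lipschitz map on a subset of a Euclidean space to the whole space with the same constant. Extend both maps, and project their values onto the unit ball and onto $[1/4,3/4]$, respectively. Let the jump map ignore the event count.

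The resulting jump ODE reproduces (1). Every reachable state of a hard task has norm strictly less than 1, so the germs of the extensions reveal nothing further.

The drift has Lipschitz constant zero in the state, the jump map has constant $L<1$, the intensity is bounded and Lipschitz, and the acyclic matrix $W$ has spectral radius zero. These are the hypotheses of Theorem 1 of Song et al. Since the states do not depend on the sampled counts, the true expected number of events equals $\hat J(p)$ for every plan $p$.
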